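# Compact Approximate Linearization of Optimality Packages for Bilevel Mixed-Integer Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For each integer response of the follower, the projection-based algorithm of Merkert, Orlinskaya and Weninger adds to its master problem a binary variable, generally nonconvex duality constraints, and possibly exponentially many no-good cuts. We ask how much of this nonconvexity is needed. Suppose that the follower's objective is Lipschitz, that the follower problem with fixed integer variables is solvable in polynomial time, and that follower optimality is required up to $\varepsilon$. We show that each response then needs only a linear system with continuous auxiliary variables, of size polynomial in the input and $\log(1/\varepsilon)$. The only new nonlinearity is one quadratic constraint on the leader's original variables, shared by all responses. For smooth, strongly concave objectives over convex feasible sets, a violation of this constraint is amplified by a factor polynomial in the leader's dimension, the bounds on the objective and $\log(1/\varepsilon)$, whatever the follower's constraints are.

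The proof extends the polyhedral approximation of Ben-Tal and Nemirovski from the squared norm to its sufficiently small, smooth, efficiently computable perturbations. As a consequence, in fixed dimension a function with positive definite, Hölder continuous Hessian has polyhedral $\varepsilon$-approximations computable in time polynomial in $\log(1/\varepsilon)$ if and only if it can be evaluated in polynomial time.

**Keywords** Bilevel Optimization · Optimal-Value Function · Extended Formulations · No-Good Cuts · Global Optimization

**Mathematics Subject Classification** 90C11 · 90C26 · 90C60

## 1 Introduction

A bilevel problem with an integer follower has no convenient optimality conditions for its lower level. One remedy is to generate the follower's integer responses one at a time and to state optimality conditions for each of them. Merkert, Orlinskaya and Weninger [18] do this for problems of the form

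$$
\begin{aligned}
\max\ & F(x^u,y^u,x^l,y^l)\\
\text{s.t. } & G(x^u,y^u,x^l,y^l)\le 0,\\
&(x^l,y^l)\in\arg\max\{f(x^u,y^u,\tilde x,\tilde y): g(y^u,\tilde x,\tilde y)\le 0\}.
\end{aligned}\tag{1.1}
$$

The leader controls $\xi=(x^u,y^u)\in\mathbb R^{m_R}\times\mathbb Z^{m_Z}$, and we write $m=m_R+m_Z$. The follower controls continuous variables $x^l$ and integer variables $y^l$.

The experiments in [18] identify two obstacles: the number of no-good cuts, and the difficulty of the master problem once it holds many optimality packages. The no-good cuts

$$1-\|y^u-z\|^2\le\psi^k \tag{1.2}$$

have a special feature. However many there are, they all contain the same nonlinear term $\|y^u\|^2$. This suggests our question: *can the squared norm of the leader's variables carry all the nonconvexity that the algorithm introduces, with a compact linear system doing the rest?*

### 1.1 Contribution

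Our main result, Theorem 4.6, concerns an arbitrary function $\theta(x^u,y^u)$ on a mixed-integer box. Suppose that $|\theta|\le L$, that $\theta$ has an $L$-Lipschitz gradient in $x^u$, and that a Boolean circuit of size $s$ computes approximate tangent planes. We construct a linear system of size polynomial in $s$ and $\log(L/\varepsilon)$ that admits all points $(\xi,\|\xi\|^2,\theta(\xi))$ and implies

$$|\eta-\theta(\xi)|\le\alpha\,(w-\|\xi\|^2)+\varepsilon,\qquad \alpha=O\big(m^{11}L\log(2mL/\varepsilon)\big),$$

for each of its solutions $(\xi,w,\eta)$ with integral $y^u$. The factor $\alpha$ does not depend on $s$. If the third derivatives are bounded and quadratic Taylor polynomials are available, it does not depend on $\varepsilon$ either.

We draw three consequences.

- For followers that are tractable once $y^l$ is fixed, the projection test, the no-good cuts and the optimality package of a response can be replaced by one compact linear system (Theorem 5.1). The projection test stays exact, while follower optimality holds up to $\varepsilon$.
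- In fixed dimension, the quadratic term can be omitted for efficiently computable functions with positive definite, Hölder continuous Hessian (Theorem 6.1).
- For functions that are only Lipschitz, the construction works with $\alpha$ proportional to $1/\varepsilon$, up to a logarithm. The factor $1/\varepsilon$ cannot be avoided, even for convex functions (Proposition 6.2).

These are structural results. The polynomials have large degree, and we make no claim about practical performance.

### 1.2 Paper Structure

Section 2 fixes the setting. Section 3 represents all no-good cuts at once, and Section 4 uses these cuts on every scale to prove the main theorem. Section 5 returns to the bilevel algorithm, Section 6 treats convex functions, and Section 7 concludes.

### 1.3 Existing Literature

The projection-based scheme is due to Yue et al. [22] and was made exact in [18]. Convexifying a function by adding $\alpha\|\xi\|^2$ is the basis of the $\alpha$BB method [1], and reduction to a single reverse convex constraint is classical [21]. These techniques produce a convex function, but no small linear description of it. In general, approximating it by tangent planes takes on the order of $\varepsilon^{-m/2}$ inequalities.

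The closest result on size is that of Ben-Tal and Nemirovski [4], which gives size logarithmic in $1/\varepsilon$ for second-order cones; see [3, 14] for the underlying reflections. Helton and Nie [10] use positive curvature and localization to obtain semidefinite representations. Scheiderer [19] obtains second-order cone representations of compact convex semialgebraic sets with Nash-smooth, positively curved boundary. We assume computability in place of algebraic structure. Virtual extended formulations [11, 23] express functions as differences of two linear programming value functions. There the subtracted function depends on the instance, whereas ours is always a multiple of the squared norm.

For binary variables, compact systems implying all no-good cuts of a set defined by a Boolean *formula* are given in [8, 12]. For *circuits*, Hrubeš [13] obtains these cuts with a small positive right-hand side, which may be exponentially small. This would make $\alpha$ exponential in $s$, so we prove the version we need in Lemma 3.1. Its proof combines arithmetization [17], the search for a disputed step in refereed games [7], and locally consistent distributions [20]. Related tools yield quasi-polynomial reductions to approximate linear programming in [15].

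Section 4 also uses Whitney's method of gluing Taylor polynomials, Kolmogorov's shifted grids [16], and a quantitative form of Hartman's composition principle [9]. Its hypothesis is a two-sided variant of the inexact oracles of [6].

## 2 General Setting and Formulations

**Assumption 1** *All variables are bounded, and $F,G,f,g$ are continuous. The leader's variables lie in $X=[0,1]^{m_R}\times\{0,\dots,U\}^{m_Z}$. A rational $M$ is known such that $|f|\le M$ and $f$ is $M$-Lipschitz in $x^u$.*

As in [18], the follower's constraints in (1.1) do not contain $x^u$. For a response $y^{l,k}$, let $\mathrm{Proj}_k$ be the set of all $y^u$ for which $g(y^u,x^l,y^{l,k})\le0$ has a solution $x^l$. Define

$$\theta_k(\xi)=\max_{x^l}\{f(\xi,x^l,y^{l,k}):g(y^u,x^l,y^{l,k})\le0\}\quad\text{if }y^u\in \mathrm{Proj}_k,$$

and $\theta_k(\xi)=-M$ otherwise. The projection test, the implication and the optimality package of [18] together express the single inequality $f\ge\theta_k(\xi)$.

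**Assumption 2** *Membership in $\mathrm{Proj}_k$ can be decided in polynomial time. At rational points, $\theta_k$ can be evaluated to within $2^{-p}$ in time polynomial in $p$ and the input length.*

This holds, for example, if fixing all variables except $x^l$ leaves a linear or convex quadratic program with efficiently computable rational data. For general nonlinear constraints it is a real restriction. The next assumption is used only to obtain a smaller $\alpha$.

**Assumption 3** *For fixed integer variables, the follower's feasible set is convex and $f$ is $\mu$-strongly concave in $x^l$ for a known rational $\mu>0$. The gradient of $f$ with respect to $(x^u,x^l)$ is $M$-Lipschitz, and its value at the maximizer can be approximated as in Assumption 2.*

All polyhedra are given by extended formulations, that is, as projections of linear systems. We repeatedly use that the convex hull of a union of polytopes has a formulation whose size is linear in their total size [2]. For epigraphs, we apply this after truncating at a common height, and then add the upward ray. Norms without a subscript are Euclidean.

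**Definition 2.1** Let $u$ be a function on a box or on $X$. An *$(\alpha,\delta)$-formulation* of $u$ is a polyhedron $R$ such that, for every $\xi$ in the domain,

- $(\xi,\|\xi\|^2,u(\xi))\in R$, and
- $(\xi,w,\eta)\in R$ implies $|\eta-u(\xi)|\le\alpha(w-\|\xi\|^2)+\delta$.

**Definition 2.2** A *$\delta$-approximation* of a function $\Phi$ on a box is a polyhedron $E$ with $\operatorname{epi}\Phi\subseteq E\subseteq\operatorname{epi}(\Phi-\delta)$.

## 3 Realizing All No-Good Cuts at Once

### 3.1 Binary Variables

**Lemma 3.1** *Given a Boolean circuit with $n$ inputs and $s$ nodes, one can compute in polynomial time a polytope $Q\subseteq[0,1]^n$ that contains all accepted inputs and satisfies $\|y-z\|_1\ge1$ for all $y\in Q$ and all rejected inputs $z$.*

The linear system will describe a search for a step at which a claimed computation departs from the computation on $z$. The search runs at two points of a line simultaneously.

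*Proof* **Encoding the computation.** We may assume that nodes $1,\dots,n$ are the inputs, that the others are NAND gates in topological order, and that node $s>n$ is the output. Put

$$h=\max\{2,\lceil(\log_2s)^{1/3}\rceil\},\qquad D=\lceil\log_hs\rceil,\qquad d=2D.$$

Let $\mathbb F$ be a field of prime order $q\in[8Ddh^2,16Ddh^2]$, and put $\varrho=h^2/q\le1/(8Dd)$. All lines in $\mathbb F^D$ will be axis-parallel.

Give each node $i$ its own point $p_i$ of the grid $\{0,\dots,h-1\}^D\subseteq\mathbb F^D$. Let $\chi_i$ be the polynomial of degree less than $h$ in each variable that is 1 at $p_i$ and 0 on the rest of the grid. For an input $y$ with node values $v_i$, put $V_j=\sum_{i\le j}v_i\chi_i$.

We define maps $W^y_\tau:\mathbb F^D\to\mathbb F^3$, starting with $W^y_0=(V_n,V_n,V_n)$. A gate $i$ with predecessors $a,b$ takes $D+1$ steps. Step $j\le D$ substitutes the $j$th coordinate of $p_a$ for the $j$th variable in the second component, and that of $p_b$ in the third. These steps lead to $(V_{i-1},v_a,v_b)$. The last step replaces the value $(X_1,X_2,X_3)$ at each point $r$ by three copies of $X_1+(1-X_2X_3)\chi_i(r)$, or of $1-X_2X_3$ if $i=s$. We pad with idle steps up to $T=h^d\ge s(D+1)$. Then:

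- (W1) Each $W^y_\tau$ has degree less than $h$ in each variable.
- (W2) $W^y_T$ is constantly $\mathbf 1$ if $y$ is accepted and constantly $\mathbf 0$ otherwise.
- (W3) Each step $\tau$ has a direction $j_\tau$ such that $W^y_\tau|_\ell=\Gamma_{\tau,\ell}(W^y_{\tau-1}|_\ell)$ for all lines $\ell$ in that direction, with $\Gamma_{\tau,\ell}$ independent of $y$.

**The search tree.** Consider the tree of depth $d$ in which each inner node has one child for each pair $(c,\rho)\in\{1,\dots,h\}\times\mathbb F$. The root has the interval $[0,T]$. A node with interval $[a,b]$ has checkpoints $\tau_i=a+\lceil i(b-a)/h\rceil$ for $i=0,\dots,h$, and its child $(c,\rho)$ has the interval $[\tau_{c-1},\tau_c]$. A leaf has an interval $[\tau-1,\tau]$, and we call $j_\tau$ its direction.

A *table* on a line $\ell$ is a tuple $t=(t_0,\dots,t_h)$ of polynomial maps $\ell\to\mathbb F^3$ of degree less than $h$. A *record* at depth $l$ is a list of $l+1$ triples. Each triple consists of a *left entry*, a *right entry* and a *fingerprint*, all in $\mathbb F^3$. Given $t$ and $r\in\ell$, a record is extended to the child $(c,\rho)$ by appending

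$$\Big(t_{c-1}(r),\ t_c(r),\ \sum_{i<c}\rho^it_i(r)\Big).\tag{3.1}$$

The *true table* of $y$ at a node is $(W^y_{\tau_i}|_\ell)_i$. The *true records* of $y$ at $r$ arise from $(W^y_0(r),W^y_T(r),\mathbf 0)$ by extension with true tables.

A record $\sigma$ and a table $t$ are *admissible* for a node $u$ and a point $r\in\ell$ if the following hold:

- The first triple of $\sigma$ ends with $\mathbf 1,\mathbf 0$.
- The last triple of $\sigma$ begins with $t_0(r),t_h(r)$.
- If $u$ is a leaf with interval $[\tau-1,\tau]$ and $\ell$ has direction $j_\tau$, then $t_h=\Gamma_{\tau,\ell}(t_0)$.

**The linear system.** Fix a parity $\kappa\in\{0,1\}$. For all $u$, $\ell$ and $r,r'\in\ell$, the variables include a probability distribution $\pi_{u,\ell,r,r'}$ on the triples $(\sigma,\sigma',t)$ for which $(\sigma,t)$ is admissible at $r$ and $(\sigma',t)$ is admissible at $r'$. They also include distributions $\pi_{u,\ell,r}$ and $\pi_{u,r}$. The constraints are as follows.

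- (L1) Under $\pi_{u,\ell,r,r'}$, the pair $(\sigma,t)$ has law $\pi_{u,\ell,r}$ and the pair $(\sigma',t)$ has law $\pi_{u,\ell,r'}$. Under $\pi_{u,\ell,r}$, the record has law $\pi_{u,r}$.
- (L2) For each child $u'$ of $u$, the two records under $\pi_{u',\ell,r,r'}$ have the joint law obtained from $\pi_{u,\ell,r,r'}$ by applying (3.1) at $r$ and at $r'$.
- (L3) For each $r$, consider the layered network whose paths read $n$ bits $z_i$ and store their parity and the partial sum of $z_i\chi_i(r)$. It carries a unit flow that ends in parity $\kappa$. The flow on the arcs reading $z_i=1$ totals $y_i$. The flow ending with sum $a$ is the $\pi_{\mathrm{root},r}$-probability of the left entry $(a,a,a)$.

These constraints are linear. Let $Q_\kappa$ be their projection onto $y$. Point masses on true records and tables show that $Q_\kappa$ contains every accepted input of parity $\kappa$.

The system has size $q^{O(D+h^2)}$ and can be written down in that time. Since $D\le h^3$, we have $q\le32h^8$. Hence $q^D=s^{O(1)}$ and $q^{h^2}=2^{O(h^3)}=s^{O(1)}$.

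**Rejected inputs.** Fix a solution and a rejected input $z$. Call a record *alive* if its left entries and fingerprints all agree with the true record of $z$ and its right entries all differ from it. Let $A$ and $A'$ be the indicators that $\sigma$ and $\sigma'$ are alive.

Put $e_i=t_i-W^z_{\tau_i}|_\ell$. Let $Z$ be the indicator that some $e_i\not\equiv0$ vanishes at $r$, and define $Z'$ likewise for $r'$. By (W1), each table has fewer than $h^2$ such points.

For a node $u$ and a direction $j$, take the expectation over a uniform line $\ell$ in direction $j$, independent uniform $r,r'\in\ell$, and $\pi_{u,\ell,r,r'}$. Let $E_{l,j}$ be $q^{-l}$ times the sum of these expectations over all nodes at depth $l$. By (L1), the quantity $P_l=E_{l,j}[A]=E_{l,j}[A']$ is independent of $j$. Also by (L1), the law of $(\sigma,t)$ does not depend on $r'$, and that of $(\sigma',t)$ does not depend on $r$. Therefore

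$$E_{l,j}[AZ']\le\varrho P_l,\qquad E_{l,j}[A'Z]\le\varrho P_l,\qquad E_{0,j}[Z]\le\varrho,\tag{3.2}$$

and these bounds hold node by node.

Suppose that $A=1$ at an inner node. Then $e_0(r)=0\ne e_h(r)$. Let $c^*$ be the first index with $e_{c^*}(r)\neq0$. The extension to $(c,\rho)$ is alive for no $\rho$ if $c<c^*$, and for every $\rho$ if $c=c^*$. If $c>c^*$, it is alive for fewer than $h$ values of $\rho$, because $\sum_{i<c}\rho^ie_i(r)$ is a nonzero polynomial. Records that are not alive have no alive extension. By (L2),

$$P_l\le P_{l+1}\le(1+\varrho)P_l.\tag{3.3}$$

If $A=A'=1$ and $Z=Z'=0$, then $r$ and $r'$ have the same $c^*$. By (3.2), it follows that $E_{l+1,j}[AA']\ge E_{l,j}[AA']-2\varrho P_l$. Hence $N_{l,j}=E_{l,j}[A(1-A')]$ satisfies $N_{l+1,j}\le N_{l,j}+3\varrho P_d$. At the root, $A=1$ and $A'=0$ imply $Z=1$, so $N_{0,j}\le\varrho$. Thus

$$N_{d,j}\le\varrho+3d\varrho P_d.\tag{3.4}$$

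Now take a leaf of direction $j$ and a line in that direction. If $A=1$, then $e_h\not\equiv0$, so $e_0\not\equiv0$ by (W3) and admissibility. If also $A'=1$, then $e_0(r')=0$. This shows $AA'\le AZ'$. By (3.2), $N_{d,j}$ is at least $1-\varrho$ times the contribution of the leaves of direction $j$ to $P_d$. Summing (3.4) over $j$ gives

$$(1-\varrho)P_d\le D\varrho+3Dd\varrho P_d.$$

By the choice of $\varrho$ and (3.3), we get $P_0\le P_d\le1/2$.

Decompose the flows in (L3) into paths and average over $r$. This writes $y$ as the mean of a distribution on binary vectors of parity $\kappa$. It gives $z$ probability at most $P_0\le1/2$, since a root record is alive exactly when its left entry is $W^z_0(r)$.

If $z$ has parity $\kappa$, all other vectors in the support have distance at least 2 from $z$. Otherwise, all have distance at least 1. Since $\|\cdot-z\|_1$ is affine on the cube, $\|y-z\|_1\ge1$ in both cases. We take $Q=\operatorname{conv}(Q_0\cup Q_1)$. □

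### 3.2 General Integer and Continuous Variables

Divide $[0,2^b]^n$ into unit *cells*, indexed by their lowest corners $z$. For rational $0<\gamma\le1/2$, the *core* of cell $z$ is $z+[\gamma,1-\gamma]^n$.

**Lemma 3.2** *Given a circuit of size $s$ that accepts or rejects each cell, one can compute in time polynomial in $s$, $1/\gamma$ and the length of $\gamma$ a polyhedron $Q$ with the following properties.*

(a) *If $v$ lies in an accepted core and $w\ge\|v\|^2$, then $(v,w)\in Q$.*

(b) *If $\bar v$ lies in a rejected core, then $w-2\bar v^\top v+\|\bar v\|^2\ge3\gamma^2$ on $Q$. For $\gamma=1/2$, the right-hand side can be replaced by 1.*

*Proof* For one coordinate $t_b$ of $v$, consider the folds $t_{j-1}=|t_j-2^{j-1}|$ for $j=b,\dots,1$. Let the bit $y_j$ indicate that $t_j>2^{j-1}$. Folding preserves the distance to $\mathbb Z$, and the bits of all coordinates form an efficiently invertible encoding of the cell. We relax the folds to

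$$t_j-2^{j-1}=t_j^+-t_j^-,\qquad t_{j-1}=t_j^++t_j^-,\qquad t_j^+\ge\gamma y_j,\qquad t_j^-\ge\gamma(1-y_j).$$

Variables $\omega_j$ stand for $t_j^2$ and satisfy $\omega_j=\omega_{j-1}+2^jt_j-4^{j-1}$. Let $K=2\lceil n/\gamma\rceil$. We require $0\le t_0\le1$ and $\omega_0\ge2at_0-a^2$ for $a=0,1/K,\dots,1$. Finally, $w$ must be at least the sum of the $\omega_b$ over all coordinates, and the vector of all bits must lie in the polytope of Lemma 3.1 for the accepted cells. The intended values prove (a).

For (b), let $\bar t_j,\bar y_j$ be the exact values for $\bar v$, and put $S_j=\omega_j-2\bar t_jt_j+\bar t_j^2$. With $\bar e=\bar t_j-2^{j-1}$ we have $|\bar e|\ge\gamma$ and

$$S_j-S_{j-1}=2|\bar e|(t_j^++t_j^-)-2\bar e(t_j^+-t_j^-)\ge4\gamma^2|y_j-\bar y_j|.$$

Moreover, $S_0\ge-K^{-2}$. If $\gamma=1/2$, then $\bar t_0=1/2$ and $S_0\ge0$. Summing over all $j$ and all coordinates and applying Lemma 3.1 proves (b). □

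**Corollary 3.3** *Given a circuit that decides $\mathrm{Proj}_k$, one can compute in polynomial time a linear system in $(y^u,w,\psi^k)$ that implies*

$$1-(w-2z^\top y^u+\|z\|^2)\le\psi^k\qquad\text{for all }z\in\mathrm{Proj}_k.$$

*It admits $(y^u,\|y^u\|^2,1)$ for all $y^u\in\{0,\dots,U\}^{m_Z}$, and $(y^u,\|y^u\|^2,0)$ for those outside $\mathrm{Proj}_k$.*

*Proof* Apply Lemma 3.2 with $\gamma=1/2$ and $v=(y^u,\psi^k)+\frac12\mathbf 1$, rejecting the cells in $\mathrm{Proj}_k\times\{0\}$. In the expansion of $\|v\|^2$, write $w$ for $\|y^u\|^2$ and $\psi^k$ for its own square. □

## 4 Linear Formulations for Smooth Functions

All functions in this section are built from the input of Theorem 4.6, and "polynomial" refers to the length of that input.

A function on a box is *$\alpha$-controlled* if, for every $p$, an $(\alpha,2^{-p})$-formulation can be computed in time polynomial in $p$ and the input length. A function $u$ is *$\alpha$-regular* if $0\le u\le1$ and both $u$ and $u^2$ are $\alpha$-controlled. The rules below multiply errors by numbers of polynomial encoding length, which is offset by increasing $p$. We nest them only to constant depth.

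### 4.1 Rules for Explicit Functions

We start with the reflection step of [4, 14]. Let $\Phi$ be convex on $[0,2a]$ with $\Phi(2a-t)=\Phi(t)+2c(a-t)$. If $E$ is a $\delta$-approximation on $[0,a]$, then

$$\{(t+2\lambda,\ r+2c\lambda):(t,r)\in E,\ 0\le\lambda\le a-t\}\tag{4.1}$$

is a $\delta$-approximation on $[0,2a]$. Indeed, it consists of the segments joining points of $E$ to their mirror images, and both ends of each segment lie in $\operatorname{epi}(\Phi-\delta)$. The step adds constantly many constraints and no error.

Starting from $[0,2^{-p}]\times[0,\infty)$, we obtain a $4^{-p}$-approximation of $t^2$ on $[0,1]$ in $p$ steps. Scaling and summing gives approximations of all rational convex quadratic functions on boxes.

**Lemma 4.1**

(a) *On a box, an $(\alpha,\delta)$-formulation of $u$ yields $\delta$-approximations of both functions $\alpha\|\cdot\|^2\pm u$, and conversely. In particular, both are convex if $u$ is $\alpha$-controlled.*

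(b) *If each $u_j$ is $\alpha_j$-controlled, then $\sum_jc_ju_j$ plus an affine function is $\alpha$-controlled for every positive $\alpha\ge\sum_j|c_j|\alpha_j$.*

(c) *If $u$ is $\alpha$-controlled and $\pi$ is an affine map for which $\|\pi(\xi)\|^2-\sum_ic_i\xi_i^2$ is affine, then $u\circ\pi$ is $(\alpha\max_ic_i)$-controlled.*

*Proof* Given $R$, let $E_\pm$ consist of all $(\xi,t)$ with $\xi$ in the box and $t\ge\alpha w\pm\eta$ for some $(\xi,w,\eta)\in R$. Given $E_\pm$, define $R$ by the conditions $(\xi,\alpha w\pm\eta)\in E_\pm$. Uniform limits of convex functions are convex, which completes (a). Parts (b) and (c) follow from (a) by forming nonnegative combinations, substituting, and adding convex quadratic functions. □

**Lemma 4.2** *Let $u:[0,1]\to[-1,1]$ be continuously differentiable and consist of constantly many rational polynomials of degree at most 4, on rational intervals of length at least $1/K$. Then $u$ is $O(K^2)$-controlled. If $u'(0)=u'(1)=0$, the same holds on any interval for the extension of $u$ that is symmetric about every integer.*

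*Proof* First let $u$ be a single polynomial. Let $E$ be a $\delta$-approximation of $t^2$ on $[0,1]$, truncated at height 1. Our variables describe a linear functional $\Lambda$ on the polynomials of degree at most 4, with

$$\Lambda(1)=1,\qquad\Lambda(t)=x,\qquad\Lambda(t^2)=w,\qquad\Lambda(u)=\eta.$$

For each $B\in\{t^2,\,2t(1-t),\,(1-t)^2\}$, we require $\Lambda(B)\ge0$ and $(\Lambda(Bt),\Lambda(Bt^2))\in\Lambda(B)E$. Evaluation at any point of $[0,1]$ is feasible.

The three numbers $\Lambda(B\cdot(t-x)^2)$ are at least $-\delta\Lambda(B)$ and add up to $w-x^2$. Their absolute values therefore add up to at most $w-x^2+2\delta$. Since $u$ has bounded coefficients, we can write

$$u(t)=u(x)+u'(x)(t-x)+(t-x)^2\sum_Bc_B(x)B(t)$$

with $|c_B(x)|\le C$ for an absolute constant $C$. Hence $|\eta-u(x)|\le C(w-x^2+2\delta)$.

By Lemma 4.1(c), each piece of a general $u$ is $\alpha$-controlled with $\alpha=O(K^2)$. The functions $\alpha t^2\pm u$ are continuously differentiable and convex on each piece, so they are convex. The convex hull of the approximations of the pieces is therefore an approximation on $[0,1]$. The symmetric extension is convex for the same reason, and we apply (4.1) with $a=1,2,4,\dots$ and $c=2\alpha a$. By periodicity, this covers any interval. □

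**Lemma 4.3** *Let $u,u_1,\dots,u_n$ be $\alpha$-regular.*

(a) *The average $\bar u$ of $u_1,\dots,u_n$ is $5\alpha$-regular.*

(b) *If $\phi$ is $\kappa$-controlled and $\kappa$-Lipschitz on $[0,1]$, then $\phi\circ u$ is $4\kappa\alpha$-controlled. If $\phi$ is also $\kappa$-regular, then $\phi\circ u$ is $5\kappa\alpha$-regular.*

(c) *The product $u_1u_2u_3u_4$ is $O(\alpha)$-controlled.*

*Proof* Put $e=\alpha(w-\|\xi\|^2)+\delta$. The formulations of $u$ and $u^2$ provide variables $\upsilon\in[0,1]$ and $\omega$ with $|\upsilon-u|\le e$ and $|\omega-u^2|\le e$. Hence $|\omega-\upsilon^2|\le3e$.

For (a), let $(\upsilon_j,\omega_j)$ be these variables for $u_j$, and let $\bar\upsilon$ be the average of the $\upsilon_j$. Then $|\bar\upsilon-\bar u|\le e$. Impose, up to error $\delta$, the convex constraints

$$\bar\upsilon^2\le\bar\omega\le\frac1n\sum_j\big(\omega_j-(\upsilon_j-\bar\upsilon)^2\big).$$

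The true values satisfy both with equality. The right-hand side equals $\bar\upsilon^2+\frac1n\sum_j(\omega_j-\upsilon_j^2)$, so $|\bar\omega-\bar u^2|\le5e+\delta$.

For (b), require $(\upsilon,\omega,\eta)$ to lie in a formulation of $\phi$. Then $|\eta-\phi(u)|\le3\kappa e+\delta+\kappa e$. The same argument applies to the $2\kappa$-Lipschitz function $\phi^2$.

For (c), use

$$24\,u_1u_2u_3u_4=\sum_{I\subseteq\{1,2,3,4\}}(-1)^{|I|}\Big(\sum_{i\in I}u_i\Big)^4,$$

together with (a), with (b) for $\phi(t)=t^4$, and with Lemma 4.2. □

### 4.2 Switching Cells On and Off

The next lemma is the only place where no-good cuts enter.

**Lemma 4.4** *Let $\beta:[0,2^b]^n\to[0,1]$ be $\alpha$-controlled and vanish outside the cores, with $1/\gamma$ polynomially bounded. Let $C$ be a circuit of polynomial size on the cells. Let $\beta_C$ equal $\beta$ on accepted cells and 0 elsewhere. Then $\beta_C$ is $2(\alpha+\gamma^{-2})$-controlled.*

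*Proof* Put $a=\alpha+\gamma^{-2}$ and $\Phi=a\|\cdot\|^2-\beta_C$. Every point has a neighborhood that meets at most one core. There, $\Phi$ agrees with one of the convex functions $a\|\cdot\|^2$ and $a\|\cdot\|^2-\beta$. Hence $\Phi$ is convex.

Let $E_0$ and $E$ be $\delta$-approximations of these two functions. With $Q$ from Lemma 3.2, put

$$E_1=\{(v,t)\in E:\ (v,(t+1)/a)\in Q\}.$$

Since $\beta\le1$, the set $E_1$ contains the part of $\operatorname{epi}\Phi$ above the accepted cores. The set $E_0$ contains the rest.

Conversely, $E_0\subseteq\operatorname{epi}(\Phi-\delta)$ because $\beta_C\ge0$. Let $(v,t)\in E_1$. If $v$ lies in a rejected core, Lemma 3.2(b) with $\bar v=v$ gives

$$t\ge a\|v\|^2+3a\gamma^2-1\ge\Phi(v).$$

Otherwise $\beta_C(v)=\beta(v)$, and $t\ge\Phi(v)-\delta$ because $(v,t)\in E$. By convexity, $\operatorname{conv}(E_0\cup E_1)$ is a $\delta$-approximation of $\Phi$.

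For the opposite sign, apply this to the negated circuit and use

$$2a\|\cdot\|^2+\beta_C=(a\|\cdot\|^2+\beta)+(a\|\cdot\|^2-\beta_{\neg C}).$$

Lemma 4.1 completes the proof. □

From now on, $J$ is the power of two with $m<J\le2m$, and $\gamma=1/(4J)$.

**Lemma 4.5** *There are nonnegative functions $\varphi_0,\dots,\varphi_{J-1}$ on $\mathbb R^m$ with sum 1 such that $\varphi_\sigma(v)=0$ unless $v+\frac\sigma J\mathbf 1$ lies in a core. On any box, each $\varphi_\sigma$ is a difference of two $O(m^6)$-regular functions.*

*Proof* Let $\phi(t)$ equal $0$, $2t^2$, $1-2(1-t)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively. Define

$$a(t)=1-\phi\Big(\frac{\operatorname{dist}(t,\mathbb Z)}\gamma-1\Big),\qquad p_\sigma(v)=1-\phi\Big(\sum_{i=1}^ma\big(v_i+\tfrac\sigma J\big)\Big),$$

$$q_\sigma=\phi(p_0+\dots+p_\sigma),\qquad q_{-1}=0,\qquad\varphi_\sigma=q_\sigma-q_{\sigma-1}\ge0.$$

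For each $i$, at most one $\sigma$ has $a(v_i+\sigma/J)\ne0$. Since $J>m$, some $p_\sigma(v)$ equals 1, and so $q_{J-1}=1$. If $v+\frac\sigma J\mathbf 1$ lies in no core, then some $a(v_i+\sigma/J)$ equals 1, and so $p_\sigma(v)=\varphi_\sigma(v)=0$.

By Lemma 4.2, the function $a$ is $O(m^2)$-regular. So are $\phi(nt)$ and $1-\phi(nt)$ on $[0,1]$ for integers $1\le n\le J$, and these are $O(m)$-Lipschitz. By Lemma 4.3(a) and (b), $p_\sigma$ is $O(m^4)$-regular and $q_\sigma$ is $O(m^6)$-regular. □

### 4.3 The Main Theorem

**Theorem 4.6** *Let $\nu\in\{1,2\}$, let $0<\varepsilon<L$ be rational, and let $\theta:X\to[-L,L]$. Let $b$ be the least integer with $Lm^\nu2^{-(\nu+1)b}\le\varepsilon$. Suppose that a given circuit of size $s$ maps each $(c,y)\in X$ with $2^bc$ integral to the fixed-point binary coefficients of a polynomial $T_{c,y}$ of degree at most $\nu$ such that*

$$|\theta(x,y)-T_{c,y}(x)|\le L\|x-c\|^{\nu+1}+\varepsilon\qquad\text{for all }x\in[0,1]^{m_R}.\tag{4.2}$$

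*Then an $(\alpha,5\varepsilon)$-formulation of $\theta$ can be computed in time polynomial in $s$, $m$ and the encoding lengths of $L$, $\varepsilon$ and $U$, where*

$$\alpha=O(m^{11}bL)\ \text{ for }\nu=1,\qquad\alpha=O(m^{14}L)\ \text{ for }\nu=2.$$

*The implied constants are absolute.*

*Proof* Put $H_k=Lm^\nu2^{-(\nu+1)k}$. Then $H_b\le\varepsilon$, and $\varepsilon\le8H_k$ for all $k\le b$.

**Approximations on each scale.** For $\xi=(x,y)\in X$, put $\xi_k=(2^kx,y)$. For $0\le k\le b$, let $T_{k,\sigma}=T_{c,y}$ with the anchor $c=2^{-k}\lfloor2^kx+\frac\sigma J\mathbf 1\rfloor$. This anchor lies in $[0,1]^{m_R}$ and satisfies $\|x-c\|_\infty\le2^{-k}$. The polynomial $T_{k,\sigma}$ depends on $\xi$ only through the cell of $\xi_k+\frac\sigma J\mathbf 1$. Set $T_{-1,\sigma}=0$ and

$$u_k(\xi)=\sum_\sigma\varphi_\sigma(\xi_k)\,T_{k,\sigma}(x).$$

Then $u_{-1}=0$, and $|u_b-\theta|\le2\varepsilon$ by (4.2). Since the $\varphi_\sigma$ add up to 1,

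$$u_k-u_{k-1}=\sum_{\sigma,\sigma'}\varphi_\sigma(\xi_{k-1})\,\varphi_{\sigma'}(\xi_k)\,(T_{k,\sigma'}-T_{k-1,\sigma})(x).\tag{4.3}$$

**Local coordinates.** Fix one term of (4.3), and put $v=\xi_{k-1}+\frac\sigma J\mathbf 1$ and $v'=\xi_k+\frac{\sigma'}J\mathbf 1$. The term vanishes unless $(v,v')$ lies in a core in $\mathbb R^{2m}$.

Define $\lambda(t)=(t^2+\gamma^2)/(2\gamma)$ on $[0,\gamma]$, $\lambda(t)=t$ on $[\gamma,1-\gamma]$, and $\lambda(t)=1-\lambda(1-t)$ on $[1-\gamma,1]$. Extend $\lambda$ symmetrically about every integer. It is $O(m^2)$-regular by Lemma 4.2.

On a core, $\lambda_i=\lambda(v'_i)$ is an affine function of $x_i$ with slope $\pm2^k$. There we can write

$$T_{k,\sigma'}-T_{k-1,\sigma}=\sum_Id_I\lambda^I,$$

where $\lambda^I$ ranges over the $O(m^\nu)$ monomials of degree at most $\nu$ in $\lambda_1,\dots,\lambda_{m_R}$. The $d_I$ are fixed-point binary numbers. A circuit of polynomial size computes them from the cell of $(v,v')$.

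**Size of the coefficients.** Suppose that the core is reached by some $(x^0,y)\in X$. Consider the box of all $x\in[0,1]^{m_R}$ with $\|x-x^0\|_\infty\le2^{-k}$. On it, both polynomials are within $O(H_k)$ of $\theta(\cdot,y)$. This follows from (4.2), and for $T_{-1,\sigma}$ from $|\theta|\le L$.

In the affine coordinates $\lambda_i$, this box has side lengths between 1 and 2, and $x^0$ lies in the unit cube. Each Taylor coefficient of the difference at $x^0$ is determined by a restriction to at most two variables, so it is $O(H_k)$. Expanding at the origin gives $|d_I|=O(m^\nu H_k)$.

We let the circuit return 0 whenever this bound is exceeded or an anchor lies outside $X$. This does not affect points of $X$.

**Assembly.** Write $d_I=\sum_j2^j(C_j^+-C_j^-)$, where the $C_j^\pm$ are circuits with one output bit and $\sum_j2^j=O(m^\nu H_k)$. The function

$$\beta(v,v')=\varphi_\sigma\big(v-\tfrac\sigma J\mathbf 1\big)\,\varphi_{\sigma'}\big(v'-\tfrac{\sigma'}J\mathbf 1\big)\,\lambda^I$$

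has values in $[0,1]$ and vanishes outside the cores. It is $O(m^6)$-controlled by Lemmas 4.3(c) and 4.5. By Lemma 4.4, so is each $\beta_{C_j^\pm}$. Substituting the affine map $\xi\mapsto(v,v')$ costs a factor of at most $2\cdot4^k$ by Lemma 4.1(c).

We now sum over $j$, $I$, $\sigma$, $\sigma'$ and $k$. The result is a function on the box $\operatorname{conv}X$ that equals $u_b$ on $X$. It is $\alpha$-controlled with

$$\alpha=\sum_{k=0}^bO\big(J^2\cdot m^\nu\cdot m^\nu H_k\cdot m^6\cdot4^k\big)=O(m^{8+3\nu}L)\sum_{k=0}^b2^{(1-\nu)k}.$$

Take an $(\alpha,\varepsilon)$-formulation of this function and allow $\eta$ to deviate by a further $2\varepsilon$. Since $|u_b-\theta|\le2\varepsilon$, this is an $(\alpha,5\varepsilon)$-formulation of $\theta$. □

*Remark 4.7* For $m_Z=0$, Lemma 4.1(a) turns the theorem into a compact approximation of $\theta+\alpha\|\cdot\|^2$. For $m_R\ge1$, the error cannot be zero. Otherwise both functions $\alpha\|\cdot\|^2\pm\theta$ would be piecewise linear in $x$, although their sum is not.

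## 5 Linear Optimality Packages

**Theorem 5.1** *Under Assumptions 1 and 2, let $0<\varepsilon<M$ be rational. For every response $y^{l,k}$, an $(\alpha,\varepsilon)$-formulation $R_k$ of $\theta_k$ can be computed in time polynomial in the encoding lengths of the instance and of $\varepsilon$, with*

$$\alpha=O\big(m^{11}L\log(2mL/\varepsilon)\big),\qquad L=M+M^2/\varepsilon.$$

*If Assumption 3 holds as well, the same is true with $L=M+M^2/\mu$.*

*Proof* We apply Theorem 4.6 with $\nu=1$ and accuracy $\varepsilon/5$, turning the polynomial-time algorithms into circuits. For $y\notin\mathrm{Proj}_k$, the function is constant in $x$. Fix $y\in\mathrm{Proj}_k$ and suppress the integer variables.

The follower's feasible set does not depend on $x$, so $\theta_k$ is $M$-Lipschitz. We have

$$M\|x-c\|\le\frac{5M^2}{2\varepsilon}\|x-c\|^2+\frac\varepsilon{10}.$$

Thus a constant within $\varepsilon/10$ of $\theta_k(c)$ satisfies (4.2) with $3L$ in place of $L$. This proves the first claim.

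Under Assumption 3, let $x^*(x)$ be the unique maximizer. Adding the variational inequalities at $x$ and $c$ gives $\|x^*(x)-x^*(c)\|\le(M/\mu)\|x-c\|$. Moreover,

$$f(x,x^*(c))-f(c,x^*(c))\le\theta_k(x)-\theta_k(c)\le f(x,x^*(x))-f(c,x^*(x)).$$

Both bounds differ from $\nabla_xf(c,x^*(c))^\top(x-c)$ by at most $(M/2+M^2/\mu)\|x-c\|^2$. Approximating $\theta_k(c)$ and this gradient accurately enough gives (4.2). □

The master problem for a set $Y^L$ of responses now reads

$$
\begin{aligned}
\max\ &F(\xi,x^l,y^l)\\
\text{s.t. }&G\le0,\quad g\le0,\quad\text{bounds and integrality},\\
&w\le\|\xi\|^2,\quad\eta\le f(\xi,x^l,y^l),\\
&(\xi,w,\eta^k)\in R_k,\quad\eta^k\le\eta\qquad\text{for all }y^{l,k}\in Y^L.
\end{aligned}\tag{MP}
$$

Only the last line grows with $Y^L$. It is linear and introduces no integer variables.

**Algorithm 1** Start with $Y^L=\emptyset$ and repeat the following steps.

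1. Solve (MP). If it is infeasible, stop.
2. Solve the follower problem at the resulting $\xi$, and let $y^{l,k}$ be the integer part of an optimal response.
3. If $y^{l,k}\in Y^L$, return the solution of (MP). Otherwise add $y^{l,k}$ to $Y^L$.

**Corollary 5.2** *Under Assumptions 1 and 2, Algorithm 1 needs at most one iteration per integer response, plus one. It either proves that (1.1) is infeasible or returns a point that satisfies the constraints of both levels and is $\varepsilon$-optimal for the follower. The leader's value at this point is at least that of every bilevel feasible point.*

*Proof* Each iteration except the last adds a new response. A bilevel feasible point extends to (MP) by $w=\|\xi\|^2$, $\eta=f$ and $\eta^k=\theta_k(\xi)$, so (MP) is a relaxation. If the algorithm stops in Step 3, then $\theta_k(\xi)$ is the follower's optimal value, and $f\ge\eta^k\ge\theta_k(\xi)-\varepsilon$. □

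*Remark 5.3* This guarantee is weaker than the exactness in [18], since the returned value may exceed the bilevel optimum. On the other hand, the scaling problem of [18, Example 2.9] does not arise, because $\theta_k$ and $\alpha$ are independent of how the follower's constraints are written. If $w\le\|\xi\|^2$ is violated by $\Delta$, each package loses at most a further $\alpha\Delta$. In particular, on a branching box of width $\rho$ with $y^u$ fixed, the secant relaxation of this one constraint enforces all packages up to $\varepsilon+\alpha m\rho^2/4$.

## 6 Extension and Limits for Convex Functions

When $x^u$ enters the follower's objective as a price vector, $\theta_k$ is convex in $x^u$. One may then hope to omit the quadratic term. In fixed dimension, this is possible under a curvature condition. The proof relies on $\alpha$ being independent of the circuit size.

**Theorem 6.1** *Fix a function $\Phi:[0,1]^m\to\mathbb R$ with positive definite, Hölder continuous Hessian. The following are equivalent.*

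(a) *At rational points, $\Phi$ can be evaluated to within $2^{-p}$ in time polynomial in $p$ and the length of the point.*

(b) *A rational $2^{-p}$-approximation of $\Phi$ can be computed in time polynomial in $p$.*

*Proof* Linear programming shows that (b) implies (a). Assume (a), let $\kappa$ be the Hölder exponent, and let $p$ be large. Constants may depend on $\Phi$ and $m$.

Divide the cube into subcubes $a+[0,\rho]^m$, where $\rho$ is a power of two. On each subcube, finite differences give a rational quadratic polynomial $P$ such that

$$\theta(x)=\rho^{-2}\Phi(a+\rho x)-P(x)$$

and its Hessian are $O(\rho^\kappa)$ on $[0,1]^m$. Finite differences also give tangent planes of $\theta$ to any precision in polynomial time.

Theorem 4.6 with $\nu=1$ and $L=\Theta(\rho^\kappa)$ yields a $2^{-p-1}$-approximation of $\theta+\alpha\|\cdot\|^2$ with $\alpha=O(p\rho^\kappa)$. The Hessian of $P$ is within $O(\rho^\kappa)$ of $\nabla^2\Phi(a)$, which is positive definite uniformly in $a$. Choosing $\rho$ of the order of a small constant times $p^{-1/\kappa}$ therefore makes $P-\alpha\|\cdot\|^2$ convex.

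Add a $2^{-p-1}$-approximation of this quadratic function and scale back. This gives a $2^{-p}$-approximation of $\Phi$ on the subcube. There are $O(p^{m/\kappa})$ subcubes, and since $\Phi$ is convex, the convex hull of their approximations proves (b). □

In growing dimension, convexity is not enough. Let $P_n$ be the matching polytope of the complete graph on an even number $n$ of vertices, and let $m=\binom n2$. Braun and Pokutta [5] proved that every extended formulation of a polytope $K$ with $P_n\subseteq K\subseteq(1+\frac1{2n})P_n$ has $2^{\Omega(n)}$ inequalities. Consider the convex, polynomial-time computable value function

$$\theta(x)=\max\{x^\top v:v\in P_n\}.$$

**Proposition 6.2** *Let $\alpha\ge1$ and $\varepsilon>0$ satisfy $\alpha\varepsilon\le1/(8n^4)$. Then every $\varepsilon$-approximation of $\theta+\alpha\|\cdot\|^2$ on $[0,1]^m$ has size $2^{\Omega(n)}$.*

*Proof* Let $E$ be such an approximation. Put $\rho=\sqrt{\varepsilon/(\alpha m)}\le1$ and

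$$A=\{x\in[0,1]^m:(\rho x,\rho+\varepsilon)\in E\}.$$

If $x\ge0$ and $\theta(x)\le1$, then $x\in[0,1]^m$ and $\alpha\|\rho x\|^2\le\varepsilon$, so $x\in A$. Conversely, $x\in A$ implies $\theta(x)\le1+2\varepsilon/\rho\le1+\frac1{2n}$. Since $P_n$ is down-closed in the nonnegative orthant, the polytope

$$K=\big\{v\ge0:x^\top v\le1+\tfrac1{2n}\text{ for all }x\in A\big\}$$

lies between $P_n$ and $(1+\frac1{2n})P_n$. Linear programming duality gives a formulation of $K$ whose size is linear in $m$ and the size of $E$. □

Thus, for nonsmooth value functions, polynomial size can force $\alpha>1/(8n^4\varepsilon)$. This matches the first bound of Theorem 5.1 up to factors polynomial in $n$ and $\log(1/\varepsilon)$.

## 7 Conclusions

For followers that are tractable once their integer variables are fixed, one quadratic constraint on the leader's variables can replace all the nonconvexity added by the projection-based algorithm. The price is an error $\varepsilon$ in follower optimality, and the size of each package is polynomial in $\log(1/\varepsilon)$. Quadratic no-good cuts, which [18] uses for boundary cases, suffice to build the optimality packages themselves when they are applied on every scale.

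We have not determined the best dependence of $\alpha$ on $m$, nor whether its logarithmic factor is needed when only the gradient is Lipschitz. A computationally useful version would also require a much smaller system in Lemma 3.1.
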